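# The Limits of Generalized Lower Bound Q-learning via Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-imitation learning uses lower bounds on the optimal Q-function that are estimated from an off-policy partial trajectory and a critic. We determine how far such bounds can be generalized in finite MDPs, without entropy regularization and without behavior probabilities. We first consider single-trajectory estimators that do not read state identities. Such an estimator is a lower bound in every MDP if and only if, up to zero-mean terms, it is dominated on every trajectory by a return whose horizon is a randomized stopping time. We then allow arbitrary single-trajectory estimators, even ones tailored to the true MDP. If the state determines the time step and no transition probability exceeds $\kappa$, no valid estimator beats optimal stopping by more than $\sqrt\kappa$ times the range of the returns. This holds at every horizon, and is tight up to a constant at horizons of order $1/\kappa$. In contrast, under a full-support behavior policy, a tailored estimator with two independent trajectories attains the full $n$-step lookahead value.

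## 1 Introduction

Off-policy reinforcement learning (RL) is easiest to apply when it does not need the probabilities with which the data were collected. Lower bound Q-learning offers one way to avoid them. Whatever the behavior policy $\mu$ is, its expected return cannot exceed the optimal value, so a Q-function can be pushed up towards that return [2, 3].

Tang [1] generalized this form of self-imitation learning (SIL). That work asks for lower bounds that **(P.1)** can be estimated from off-policy partial trajectories and **(P.2)** bootstrap from the Q-function of the current policy $\pi$. It exhibits one family, the $n$-step lower bounds, and reports that the best $n$ varies across tasks.

This leaves open what else satisfies (P.1) and (P.2). An estimator could be any nonlinear function of the trajectory. It could compare horizons in hindsight, extrapolate from promising actions, or subtract a penalty for luck. Later work has proposed and analyzed particular multi-step rules [4, 5, 6, 7]. To our knowledge, neither the set of all valid bounds nor the largest value they can reach has been characterized.

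**Main idea.** We show that the question reduces to optimal stopping: follow the data for a while, then bootstrap.

- **Complete class.** In Section 3, we characterize all valid single-trajectory estimators that do not read state identities. We assume no linearity, continuity or boundedness.
- **Sharp limit.** In Section 4, we allow estimators to read state identities. When the state determines the time step, the worst-case gain over optimal stopping, over all horizons, is of exact order $\sqrt\kappa$ times the range of the returns. Here $\kappa$ is the largest transition probability.
- **Adapting the horizon.** For returns in $[0,D]$, we show that a valid single-trajectory bound must lose about $D/e$ against the best fixed horizon in the worst case as $n$ grows, and need lose no more.

## 2 Background

Fix a discount $\gamma\in(0,1)$, a horizon $n\ge1$, and a finite action set containing actions $0$ and $1$. A Markov decision process (MDP) has finitely many states, rewards $r(x,a)$ and transitions $p(\cdot\mid x,a)$. It also has an absorbing terminal state with zero reward, which need not be reachable. We write $Q^\pi,V^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the values and advantages of $\pi$. The optimal values are $Q^*,V^*$, and the optimality operator is $\mathcal T^*$.

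An *instance* consists of an MDP, Markov policies $\pi$ and $\mu$, and a start pair $(x_0,a_0)$. It generates a trajectory $(x_0,a_0,r_0,\dots,r_{n-1},x_n,a_n)$ with $a_t\sim\mu(\cdot\mid x_t)$ for $t\ge1$. Let $\mathcal F_t$ be the information up to and including $(x_t,a_t)$.

### 2.1 Lower bound Q-learning

For standard RL, the $n$-step bound of [1, Lemma 1] is
$$
\mathbb E_\mu\Big[\sum_{t<n}\gamma^tr_t+\gamma^nQ^\pi(x_n,a_n)\Big]\le Q^*(x_0,a_0).\tag{1}
$$
Its maximum-entropy version also uses the entropies of $\mu$, which are side information about the behavior. We treat standard RL only.

Let $v(x)=\max_aQ^\pi(x,a)$. Define the $t$-step returns and the temporal differences by
$$
R_t=\sum_{s<t}\gamma^sr_s+\gamma^tv(x_t),\qquad \delta_t=r_t+\gamma V^\pi(x_{t+1})-Q^\pi(x_t,a_t).
$$
The left side of (1) is at most $\mathbb E_\mu R_n$. The Bellman equation gives $\mathbb E[\delta_t\mid\mathcal F_t]=0$. Hence the centered returns
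$$
Y_t:=R_t-\sum_{s<t}\gamma^s\delta_s=Q^\pi(x_0,a_0)+\sum_{s=1}^{t-1}\gamma^sA^\pi(x_s,a_s)+\gamma^t\max_aA^\pi(x_t,a)\tag{2}
$$
satisfy $\mathbb E Y_\tau=\mathbb E R_\tau$ for every stopping time $\tau$. Stopping times take values in $\{1,\dots,n\}$ throughout.

### 2.2 Valid estimators

The following definition formalizes (P.1) and (P.2).

**Definition 1.** An *estimator* $f$ is a real function of the trajectory and of the complete tables $\pi$ and $Q^\pi$. It is *valid* if $\mathbb E_\mu f\le Q^*(x_0,a_0)$ on every instance. It is *local* if it depends only on the observations
$$
o_t=\big(\pi(\cdot\mid x_t),\,Q^\pi(x_t,\cdot),\,a_t,\,r_t\big),\qquad 0\le t\le n,
$$
where the reward is omitted from $o_n$. We write $h_t=(o_0,\dots,o_t)$.

The sample version of (1) is local, as is any function of $R_1,\dots,R_n$. Randomized estimators are covered by averaging over their internal randomness.

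We require validity only when the critic is exact. Our upper limits therefore also apply to estimators that are valid for a larger family of critics.

## 3 A Complete Class of Lower Bounds

### 3.1 Stopping bounds

A *stopping bound* is an estimator $\sum_{t=1}^n\rho_t(h_t)R_t$ whose weights are nonnegative and sum to one on every trajectory. It is the average of $R_\tau$ over a randomized stopping time. Its validity follows from optional stopping.

**Lemma 1.** For every non-anticipating behavior and every randomized stopping time $\tau$, we have $\mathbb E R_\tau\le Q^*(x_0,a_0)$.

*Proof.* The process $\sum_{s<t}\gamma^sr_s+\gamma^tV^*(x_t)$ dominates $R_t$. It is an $\mathcal F_t$-supermartingale because $Q^*(x_t,a_t)\le V^*(x_t)$. Its mean at $t=1$ is $Q^*(x_0,a_0)$. ∎

On a given instance, the best value of this form is
$$
L^{\rm stop}:=\max_\tau\mathbb E_\mu R_\tau .
$$
It equals $C_0(x_0,a_0)$ in the backward recursion that starts from $W_n(x,a)=v(x)$:
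$$
C_t(x,a)=r(x,a)+\gamma\,\mathbb E_{x'\sim p,\,a'\sim\mu}W_{t+1}(x',a'),\qquad W_t(x,a)=\max\{v(x),C_t(x,a)\}.\tag{3}
$$
Each backup in (3) has an unbiased one-sample estimate, because the maximum is never applied to a sampled return.

**Exit chains.** Any finitely supported nonnegative process can serve as $(R_t)$. Let the state record the time and the history of the process. Let $\pi$ and $\mu$ play action $0$, which pays nothing and advances the process, terminating after time $n$. At time $t\ge1$, every other action terminates with reward $\gamma^{-t}R_t$.

For example, take $R_t=\mathbf 1\{t=T\}$ with $T$ uniform on $\{1,\dots,n\}$. Then $L^{\rm stop}=1$, while every fixed horizon gives $1/n$.

### 3.2 The characterization

Our first result is the converse of Lemma 1.

**Theorem 1.** (proof in Appendix A) A local estimator $f$ is valid if and only if there are a stopping bound with weights $\rho_t$ and real functions $\lambda_t$ such that, for every observation sequence,
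$$
f(h_n)\le\sum_{t=1}^n\rho_t(h_t)R_t+\sum_{t=0}^{n-1}\lambda_t(h_t)\delta_t.\tag{4}
$$
In particular, a valid local estimator satisfies $\mathbb E_\mu f\le L^{\rm stop}$ on every instance.

The weights in (4) depend on $f$ but not on the instance. So although $f$ sees the whole trajectory, a single rule that never looks ahead does at least as well in expectation on all instances at once.

The theorem also limits the bias advocated in [1], which is meant to be positive and yet never carry the estimate above $Q^*$.

**Corollary 1.** (proof in Appendix A) Let $f$ be valid and local, and let $n\ge2$.

1. If $\mathbb E_\mu f\ge\mathbb E_\mu R_n$ on every instance, then equality holds on every instance.
2. Suppose $\mathbb E_\mu f\ge Q^\pi(x_0,a_0)$ on every instance. Then equality holds on each instance in which, almost surely, $\pi$ is greedy at $x_1$ and $A^\pi(x_1,a_1)<0$.

By the first part, greedy bootstrapping turns (1) into a bound that no local estimator improves uniformly. The second part concerns an action that looks bad to the critic but pays off later. The exact SIL operator of [1] can exploit such an action. A local estimator whose mean always lies in $[Q^\pi,Q^*]$ recovers none of that gain on these instances.

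## 4 Trade-offs with Arbitrary Estimators

An estimator that reads state identities can be designed for one particular instance, as long as it stays valid on all others. Define the ceiling of an instance by
$$
L^{\max}:=\sup\{\mathbb E_\mu f: f\text{ is valid}\}.
$$
Lemma 1 gives $L^{\max}\ge L^{\rm stop}$, since the optimal stopping rule of the instance can be built into $f$.

### 4.1 An upper limit

Call an instance *layered* if the supports $\mathcal X_0,\dots,\mathcal X_n$ of $x_0,\dots,x_n$ are disjoint. This holds when the state determines the time step. Let $\kappa$ be the largest value of $p(y\mid x,a)$ over all $y$ and all pairs $(x,a)$ that can be visited before time $n$.

**Theorem 2.** (proof in Appendix B) Consider a layered instance on which $R_1,\dots,R_n$ almost surely lie in a fixed interval of length $D$.

- **One trajectory.** We have
$$
L^{\rm stop}\le L^{\max}\le\min\Big\{\mathbb E_\mu\max_tR_t,\ \ L^{\rm stop}+D\sqrt\kappa\Big\}.
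$$
- **Several trajectories.** Let $f$ be a valid estimator that uses $k$ independent trajectories. If its values, for the tables of this instance, lie in an interval of length $F$, then
$$
\mathbb E_\mu f\le L^{\rm stop}+D\sqrt\kappa+Fn\tbinom k2\kappa .
$$

The term $D\sqrt\kappa$ has no further dependence on the horizon. Under diffuse dynamics, recursion (3) is therefore nearly the best possible single-trajectory bound. The same holds for any valid procedure with range $O(D)$ that uses $k\ll(n\kappa)^{-1/2}$ trajectories.

The ceiling can be far below $Q^*$ even when $\mu$ is nearly optimal at every step. Suppose $\mu$ takes the one correct action with probability $1-\epsilon$ at each time $1,\dots,n-1$. Let $R_n=D$ if all these actions are correct, and let all other returns be zero. Then $Q^*(x_0,a_0)=D$, but $L^{\max}=(1-\epsilon)^{n-1}D$.

### 4.2 Sharpness

**Theorem 3.** (proof in Appendix C)

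1. **Deterministic dynamics.** On every layered instance with deterministic transitions, $L^{\max}=\mathbb E_\mu\max_tR_t$.
2. **Diffuse dynamics.** For every integer $N\ge2$ there is an instance as in Theorem 2, with $n=2N+1$, $\kappa=1/N$ and $D=2$, on which $L^{\max}\ge L^{\rm stop}+D\sqrt\kappa/80$.
3. **Two trajectories.** For every instance in which $\mu$ has full support, there is a valid estimator that uses two independent trajectories and has mean $(\mathcal T^*)^nQ^\pi(x_0,a_0)$ on that instance.

The first two parts show that neither term in the minimum of Theorem 2 can be improved, except for a constant factor on $\sqrt\kappa$. The third shows that the barrier comes from having a single sample, and that the range $F$ is needed when $k\ge2$.

These three estimators are tailored to their instances and use large penalties. They mark the limits of Theorem 2 and are not meant as algorithms.

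### 4.3 Adapting the horizon

One may hope for a single bound that is as good as the best fixed horizon on every task. The link to stopping rules turns this into a prophet inequality.

**Proposition 1.** (proof in Appendix D) Let $n\ge2$, and consider the instances on which all $R_t$ lie in $[0,D]$. There is a stopping bound that is at least $\max_tR_t-D/e$ on every trajectory of these instances. Conversely, every valid single-trajectory estimator satisfies
$$
\mathbb E_\mu f\le\max_t\mathbb E_\mu R_t-(1-1/n)^nD
$$
on one of these instances with deterministic transitions.

For comparison, a horizon drawn independently of the data can lose $(1-1/n)D$, on an exit chain that pays only at its least likely value.

## 5 Further Discussions on Related Work

**Multi-step lower bounds.** Optimality tightening [3] and SIL [2] apply lower bounds to sampled returns. Highway RL [4] gates $n$-step values against one-step values. Long-horizon Q-learning [5] bounds the false penalties that sampled inequalities produce under stochastic dynamics. Other recent rules use expectiles [6] or gates at non-greedy actions [7]. These works study specific updates, whereas Theorems 1 and 2 quantify over estimators.

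Rowland et al. [8] prove a lower bound for general evaluation rules. It concerns the sum of a bias, a variance and a contraction term, and is driven by states that the data are likely to miss. Our single-trajectory limits hold under full support and with no restriction on variance. Randomized stopping times in multi-step Bellman equations appear in [9].

**Origins of the techniques.** Passing from an inequality in expectation to a pathwise inequality is familiar from martingale theory [10]. Theorem 1 is similar in spirit to complete class results in sequential testing [11].

The proof of Theorem 2 writes a random policy as a mixture of deterministic ones [12]. It is related to approximate purification in games [13], and to the argument of Robins and Ritov [14] on unknown propensities. Giving unobserved actions their worst possible values follows Manski [15]. The maximal inequality we use is due to Dubins and Schwarz [16].

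Proposition 1 transfers two known objects to our setting: the extremal process of Hill and Kertz [17], and the random threshold used in minimax-regret pricing [18].

## 6 Conclusion

Among local estimators, the $n$-step lower bound generalizes as far as randomized stopping times and no further. On layered instances, reading state identities adds at most $D\sqrt\kappa$, and this order is attained.

Two questions remain open. The construction attaining $\sqrt\kappa$ uses the exactness of the critic, so the rate may be smaller if validity is required for every critic below $Q^*$. We have also not characterized estimators with partial information about $\mu$, such as its entropies.

## A Proof of Theorem 1

If (4) holds, then $f$ is valid by Lemma 1 and $\mathbb E[\delta_t\mid\mathcal F_t]=0$. The converse uses the following lemma.

**Lemma 2.** Consider a layered instance with deterministic $\mu$. Suppose that all actions terminate on $\mathcal X_n$, and that all actions other than $\mu(x)$ terminate on $\mathcal X_1,\dots,\mathcal X_{n-1}$. Then $Q^*(x_0,a_0)=L^{\rm stop}$.

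*Proof.* Terminating actions have $Q^*=Q^\pi$, and $Q^*\ge Q^\pi$ everywhere. So $V^*=v$ on $\mathcal X_n$, and $V^*(x)=\max\{v(x),Q^*(x,\mu(x))\}$ on $\mathcal X_1,\dots,\mathcal X_{n-1}$. This is recursion (3). ∎

**Reduction to laws of observations.** Both $R_t$ and $\delta_{t-1}$ are functions of $h_t$. A *continuation* of $h_t$ is a finitely supported law $P$ on complete sequences extending $h_t$, such that $\mathbb E_P[\delta_s\mid h_s]=0$ for $t\le s<n$. Every history has a continuation, since later observations can be chosen with $\delta_s=0$.

For $t<n$, let $U(P)$ be the maximum of $\mathbb E_PR_\tau$ over stopping times of the observations with $\tau>t$. For $t=n$, put $U(P)=-\infty$. Mixtures of continuations of $h_t$ are continuations. For $t<n$, the function $U$ is convex, being a supremum of linear functions.

Each continuation $P$ of $h_0$ arises from an instance as in Lemma 2. Take the histories in the support of $P$ as states. At $h_t$, let $\pi$ be the distribution listed in $o_t$, and let $\mu$ play $a_t$. For $t<n$, this action pays $r_t$ and moves according to $P(\cdot\mid h_t)$. All other pairs terminate and pay their listed Q-value.

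The conditions $\mathbb E_P[\delta_s\mid h_s]=0$ say that the listed Q-values solve the Bellman equation for $\pi$. So this instance generates observations with law $P$. Validity and Lemma 2 give
$$
\mathbb E_Pf\le U(P).\tag{5}
$$

**An elementary fact.** Let $(d_+,e_+)$ and $(d_-,e_-)$ be points with $d_+>0>d_-$. If their convex combination with first coordinate zero has nonpositive second coordinate, then
$$
e_+/d_+\le e_-/d_-.\tag{6}
$$

**Claim.** Fix $h_t$ with $t<n$, a number $w\ge0$, and a real function $g$ of complete sequences. Suppose $\mathbb E_Pg\le wU(P)$ for every continuation $P$ of $h_t$. Then, on all sequences extending $h_t$,
$$
g\le\sum_{s=t+1}^n\rho_s(h_s)R_s+\sum_{s=t}^{n-1}\lambda_s(h_s)\delta_s
$$
for some $\lambda_s$ and some nonnegative $\rho_s$ that sum to $w$.

By (5), the theorem is the case $t=0$, $w=1$, $g=f$. We prove the claim by backward induction on $t$.

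*Step 1: choosing $\lambda_t$.* For each next observation $o_{t+1}$ and each continuation $P'$ of the resulting $h_{t+1}$, form the point
$$
d=\delta_t,\qquad e=\mathbb E_{P'}g-w\max\{R_{t+1},U(P')\}.
$$
Both signs of $d$ occur, since the next Q-values are unrestricted. A point with $d=0$ defines a continuation of $h_t$, so it has $e\le0$.

Two points with opposite signs of $d$ have different next observations. Mixing them so that $d$ has mean zero gives a continuation $P$ of $h_t$. The corresponding mean of $e$ is $\mathbb E_Pg-wU(P)\le0$.

By (6), there is a finite $\lambda_t$ between $\sup_{d>0}e/d$ and $\inf_{d<0}e/d$. Thus $e\le\lambda_td$ at every point. Writing $g_1=g-\lambda_t\delta_t$, we obtain
$$
\mathbb E_{P'}g_1\le w\max\{R_{t+1},U(P')\}\quad\text{for all }o_{t+1}\text{ and }P'.\tag{7}
$$
If $t+1=n$, this reads $g_1\le wR_n$, which proves the claim.

*Step 2: choosing $\rho_{t+1}$.* Let $t+1<n$ and fix $h_{t+1}$. For each continuation $P'$ of $h_{t+1}$, form the new point
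$$
d=U(P')-R_{t+1},\qquad e=\mathbb E_{P'}g_1-wR_{t+1}.
$$
By (7), $e\le w\max\{d,0\}$.

Mix two continuations with opposite signs of $d$ so that $d$ has mean zero. By convexity, the mixture has $U\le R_{t+1}$. So (7) makes the mean of $e$ nonpositive, and (6) applies.

Let $w'$ be the supremum of $0$ and all ratios $e/d$ with $d>0$. Then $0\le w'\le w$. Every ratio with $d<0$ is nonnegative, and so is at least $w'$ by (6). Therefore $e\le w'd$ at every point, that is,
$$
\mathbb E_{P'}\big[g_1-(w-w')R_{t+1}\big]\le w'U(P').
$$
Set $\rho_{t+1}(h_{t+1})=w-w'$ and apply the induction hypothesis at $h_{t+1}$ with weight $w'$. ∎

**Proof of Corollary 1.** Let $\rho$ be given by (4). Then $\mathbb Ef\le\mathbb E\sum_t\rho_tR_t=\mathbb E\sum_t\rho_tY_t$ on every instance.

For part 1, suppose $\sum_{t<n}\rho_t>0$ at some history $h_{n-1}$. Choose a continuation of $h_0$ that gives this history positive probability, balancing each nonzero $\delta_t$ with a second branch. After $h_{n-1}$, use one observation with $\delta_{n-1}=0$ in which $\pi$ is deterministic, and let the Q-value of another action tend to infinity. Then $\mathbb E[R_n-\sum_t\rho_tR_t]\to\infty$, contrary to the hypothesis. So $\rho_n\equiv1$, and $\mathbb Ef\le\mathbb ER_n$.

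For part 2, keep the law of $h_1$. Replace the later observations by ones with zero temporal differences and zero advantages. By (2) and the hypothesis, the resulting instance satisfies
$$
0\le\mathbb Ef-Q^\pi(x_0,a_0)\le\gamma\,\mathbb E\big[(1-\rho_1)A^\pi(x_1,a_1)\big].
$$
Hence $\rho_1=1$ almost surely. Since $\rho_1$ depends only on $h_1$, this also holds on the original instance. There $\mathbb Ef\le\mathbb EY_1=Q^\pi(x_0,a_0)$. ∎

## B Proof of Theorem 2

**A random pruned instance.** Draw $\nu(x)\sim\mu(\cdot\mid x)$ independently for each state, except that $\nu(x_0)=a_0$. Define an MDP $M_\nu$ on the same states. It keeps the reward and transitions of $(x,\nu(x))$ for $x\in\mathcal X_0\cup\dots\cup\mathcal X_{n-1}$. Every other pair $(x,a)$ terminates with reward $Q^\pi(x,a)$.

The original $Q^\pi$ solves the Bellman equation in $M_\nu$, so the tables are unchanged. No state is visited twice. Hence drawing $\nu$ and running it in $M_\nu$ produces exactly the original law of the trajectory.

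Let $L_\nu$ be the optimal stopping value of $M_\nu$ under behavior $\nu$. Validity and Lemma 2 give
$$
\mathbb E_\mu f\le\mathbb EL_\nu.\tag{8}
$$
Since $\mathbb EL_\nu\le\mathbb E_\mu\max_tR_t$, the first upper bound follows. For the second, we bound how much a stopping rule gains from knowing $\nu$.

**The value of knowing $\nu$.** Using (3) for the original instance, put
$$
S_0=L^{\rm stop},\qquad S_t=\sum_{s<t}\gamma^sr_s+\gamma^tW_t(x_t,a_t)\quad(t\ge1).
$$
This is the Snell envelope of the returns. It is an $\mathcal F_t$-supermartingale, dominates $R_t$, and lies in the same interval of length $D$.

Let $u$ be the upper end of that interval. Since $u-S_t$ is a nonnegative submartingale,
$$
\mathbb E[(u-S_{t+1})^2\mid\mathcal F_t]\ge(u-S_t)^2+\operatorname{Var}(S_{t+1}\mid\mathcal F_t).
$$
Summing gives
$$
\sum_{t<n}\mathbb E\operatorname{Var}(S_{t+1}\mid\mathcal F_t)\le D^2.\tag{9}
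$$

Define $\xi_t=\mathbb E[S_{t+1}\mid\mathcal F_t,\nu]-\mathbb E[S_{t+1}\mid\mathcal F_t]$ and $Z_t=\sum_{s<t}\xi_s$. Explicitly,
$$
\xi_t=\gamma^{t+1}\sum_yp(y\mid x_t,a_t)\Big(W_{t+1}(y,\nu(y))-\mathbb E_{a\sim\mu(\cdot\mid y)}W_{t+1}(y,a)\Big).
$$
Given $\nu$, the process $S_t-Z_t$ is a supermartingale. Apply optional stopping at the optimal time for each $\nu$. With $\bar Z_t=\max_{0\le s\le t}Z_s$, this gives
$$
\mathbb EL_\nu\le L^{\rm stop}+\mathbb E\bar Z_n.\tag{10}
$$

Now reveal $\nu$ one layer at a time. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the values of $\nu$ on $\mathcal X_0,\dots,\mathcal X_t$. Given $\mathcal H_t$, the terms of $\xi_t$ are independent and centered. So $Z$ is an $\mathcal H_t$-martingale, and
$$
\mathbb E[\xi_t^2\mid\mathcal H_t]=\gamma^{2t+2}\sum_yp(y\mid x_t,a_t)^2\operatorname{Var}_{a\sim\mu(\cdot\mid y)}W_{t+1}(y,a)\le\kappa\operatorname{Var}(S_{t+1}\mid\mathcal F_t).
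$$
The last step uses the law of total variance. By (9), $\mathbb EZ_n^2\le\kappa D^2$.

The running maximum $\bar Z_t$ increases only when it equals $Z_t$. Summation by parts therefore gives
$$
\bar Z_n^2\le2\sum_{t=1}^nZ_t(\bar Z_t-\bar Z_{t-1})=2\bar Z_nZ_n-2\sum_{t=1}^n\bar Z_{t-1}(Z_t-Z_{t-1}).
$$
The last sum has mean zero, so $\mathbb E(\bar Z_n-Z_n)^2\le\mathbb EZ_n^2$. Thus $\mathbb E\bar Z_n=\mathbb E(\bar Z_n-Z_n)\le D\sqrt\kappa$. Together with (8) and (10), this proves the one-trajectory bound.

**Several trajectories.** Draw one $\nu$ and run $k$ independent trajectories in $M_\nu$. By validity, the mean of $f$ in this experiment is at most $\mathbb EL_\nu$.

Couple these trajectories, layer by layer, with $k$ independent trajectories of the original instance. The two experiments agree until two trajectories occupy the same state at some time $t\ge1$. For a given pair of independent trajectories and a given time, this has probability at most $\kappa$. So the two means of $f$ differ by at most $Fn\binom k2\kappa$. ∎

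## C Proof of Theorem 3

In each part we fix a reference instance. If the tables or the start pair differ from the reference, the estimator returns $Q^\pi(x_0,a_0)$, which is valid. It remains to consider instances with the reference tables and start pair. By (2), there is one constant $B$ such that $|Y_t|\le B$ on all their trajectories.

Call a trajectory, including its rewards, *nominal* if it has positive probability in the reference instance. In parts 1 and 2, $f$ equals a constant $-C$ on all other trajectories.

Nominal trajectories repeat no state. So in any MDP, the mean of such an $f$ is affine in the behavior distribution at each state separately. It therefore suffices to check validity for deterministic behaviors $\nu$. Given the MDP and $\nu$, let $\varepsilon$ be the probability of a non-nominal trajectory.

### C.1 Deterministic dynamics

Let $f=\max_tY_t$ on nominal trajectories, and take $C=B$. In the reference instance all $\delta_t$ vanish, so $\mathbb E_\mu f=\mathbb E_\mu\max_tR_t$.

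At most one nominal trajectory agrees with a given $\nu$. If there is one, let $y$ be its largest centered return, attained at time $t^*$. Then Lemma 1 gives
$$
\mathbb Ef=(1-\varepsilon)y-\varepsilon B\le\mathbb EY_{t^*}\le Q^*(x_0,a_0).
$$
If there is none, then $f=-B\le\mathbb EY_1\le Q^*(x_0,a_0)$. So $f$ is valid. The matching upper bound is in Theorem 2. ∎

### C.2 Diffuse dynamics

**Transitions.** Let $\kappa=1/N$ and $n=2N+1$. Each transition produces a bit, which is $0$ unless stated otherwise. Each state records its time and the latest bit.

- The first $N$ bits are fair coins $c_1,\dots,c_N\in\{0,1\}$. During these steps the process follows a *main line*, whose states record the coins drawn so far.
- For $j=1,\dots,N$, the transition from the main line at time $N+j-1$ produces bit $1$ with probability $\kappa$. On bit $0$, the process stays on the main line. On bit $1$, it moves to a special state $s_j$ if $c_j=1$, and to a losing state if $c_j=0$. The state $s_j$ does not record the coins.
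- At $s_j$, action $1$ leads to a winning state and all other actions lead to a losing state. Elsewhere, transitions do not depend on the action.
- Winning and losing states keep their status. The main line leads to a losing state at time $n$. All actions terminate at time $n$.

Every nonterminal state except $x_0$ and the $s_j$ also carries a fresh uniform tag in $\{1,\dots,N\}$. The instance is then layered, and its largest transition probability before time $n$ is $\kappa$.

**Policies and rewards.** The start pair is $(x_0,1)$, and $\pi$ always plays $0$. The behavior $\mu$ is uniform on $\{0,1\}$ at each $s_j$ and plays $1$ elsewhere. Put
$$
\theta_j=\kappa(1-\kappa)^{j-1}\ge\kappa/e,\qquad b(c)=\tfrac12\sum_jc_j\theta_j\le\tfrac12.
$$
Thus $b(c)$ is the probability of winning under $\mu$, given the coins.

Let $V(x)=\gamma^{-t}/(4n)$ at states of time $t$ whose latest bit is $1$, and let $V=0$ elsewhere. Let $A(x,1)=-\gamma^{-N}b(c)$ at time $N$, and $A(x,1)=\gamma^{-n}$ at winning states of time $n$. All other entries of $A$ are zero. Define
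$$
r(x,a)=V(x)+A(x,a)-\gamma\sum_yp(y\mid x,a)V(y).
$$
Then $V^\pi=V$ and $A^\pi=A$. By (2),
$$
Y_t=0\ \ (t\le N),\qquad Y_t=-b(c)\ \ (N<t<n),\qquad Y_n=\mathbf 1\{\text{win}\}-b(c).
$$
After time $N$ it is best to continue to time $n$, and $\mathbb E_\mu[Y_n\mid\mathcal F_N]=0$. Hence $L^{\rm stop}=0$. Also $|\gamma^t\delta_t|\le1/(4n)$, so all returns lie in $[-3/4,5/4]$.

**The estimator.** Let $f=\tfrac12Y_n+\sqrt\kappa/40$ on nominal trajectories. Its mean on the reference instance is $\sqrt\kappa/40=D\sqrt\kappa/80$. We show that it is valid when $C$ is large.

Fix $\nu$. Put $\sigma_j=1$ if $\nu(s_j)=1$, and $\sigma_j=-1$ otherwise. Define the *ideal run* to use the reference MDP and to play action $1$, except that it plays $0$ at those $s_j$ with $\sigma_j=-1$. In the ideal run,
$$
X(c):=\mathbb E[Y_n\mid c]=\tfrac12\sum_jc_j\sigma_j\theta_j .
$$
Expectations of $X$ below are over fair coins.

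The variable $X'=X-\mathbb EX$ is a sum of independent uniform signs with weights $\theta_j/4$. It is symmetric and satisfies $\mathbb EX'^4\le3(\mathbb EX'^2)^2$. By symmetry and Hölder's inequality,
$$
\mathbb E|X|\ge\mathbb E|X'|\ge\sqrt{\mathbb EX'^2/3}\ge\frac{\sqrt\kappa}{4\sqrt3\,e}\ge\frac{\sqrt\kappa}{20}.
$$
Therefore, for every $\sigma$,
$$
\mathbb E\max\{X,0\}\ge\tfrac12\mathbb EX+\sqrt\kappa/40.\tag{11}
$$

**Comparison with an arbitrary MDP.** Run $\nu$ in any MDP with the reference tables. Consider a nominal prefix ending in $(x_t,a_t)$. Let $\eta$ be the conditional probability that the reward or the next state is non-nominal.

If the reward is non-nominal, then $\eta=1$. Otherwise, the Bellman equation forces $\mathbb EV(x_{t+1})$ to equal its reference value. On nominal successors, $V$ is $\gamma^{-t-1}/(4n)$ times the bit, and $0\le V\le\gamma^{-n}/(4n)$ everywhere. So the probability of a nominal successor with bit $1$ is within $\gamma^{-n}\eta$ of its reference value.

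Put $K=1+\gamma^{-n}$. In either case, we can couple this step with the ideal run so that it is nominal and has the same bit, except with probability $K\eta$. Count a non-nominal action as a failure as well. Summing over the first non-nominal event shows that the whole coupling fails with probability at most $K\varepsilon$. When it succeeds, the two runs have the same coins and the same $Y_t$.

Let $\tau=n$ if $x_N$ is a main-line state of time $N$ with $X(c)>0$, and let $\tau=N$ otherwise. In the ideal run, $Y_\tau$ has mean $\mathbb E\max\{X,0\}$. In the actual run, Lemma 1 gives
$$
Q^*(x_0,a_0)\ge\mathbb EY_\tau\ge\mathbb E\max\{X,0\}-2BK\varepsilon.
$$
Since $|f|\le1$ on nominal trajectories, the same coupling gives
$$
\mathbb Ef\le\tfrac12\mathbb EX+\sqrt\kappa/40+2K\varepsilon-C\varepsilon.
$$
By (11), the choice $C=2K(B+1)$ makes $f$ valid. ∎

### C.3 Two trajectories

View the law of the state-action sequence as a vector $P$ in a finite-dimensional simplex. Let $P_0$ be the reference law.

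Consider the following strategy. At each time $1\le t<n$, play a fixed greedy action for the function $(\mathcal T^*)^{n-t}Q^\pi$ of the reference MDP. Stop at time $n$, or earlier if the sequence up to the current state has probability zero under $P_0$. Let $\tau$ be the stopping time. By Lemma 1, this strategy has $\mathbb EY_\tau\le Q^*(x_0,a_0)$ in every MDP with the reference tables.

The reference behavior has full support. So every prefix at which the strategy continues, followed by the action it plays, has positive probability under $P_0$. For an instance whose law $P$ is near $P_0$, the transition probabilities that the strategy uses are therefore ratios of marginals of $P$, with positive denominators.

Hence the strategy's value $\mathbb EY_\tau$ equals a rational function $J(P)$, which is smooth on a closed ball around $P_0$. At the reference law, $J(P_0)=(\mathcal T^*)^nQ^\pi(x_0,a_0)$. Define
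$$
\Psi(P)=J(P_0)+\langle\nabla J(P_0),P-P_0\rangle-C\|P-P_0\|_2^2 .
$$
For large $C$, Taylor's theorem gives $\Psi\le J$ on the ball. Increasing $C$ also gives $\Psi\le Q^\pi(x_0,a_0)$ on the rest of the simplex. In both cases $\Psi(P)\le Q^*(x_0,a_0)$.

Let $u_1,u_2$ be the indicator vectors of the two observed sequences. The estimator
$$
f=J(P_0)+\langle\nabla J(P_0),u_1-P_0\rangle-C\langle u_1-P_0,u_2-P_0\rangle
$$
has mean $\Psi(P)$ by independence. It is therefore valid, and its mean on the reference instance is $J(P_0)$. ∎

## D Proof of Proposition 1

Draw a threshold $z$ with density $1/z$ on $[D/e,D]$. Stop at the first $t$ with $R_t\ge z$, or at $n$ if there is none. Averaging over $z$ gives a stopping bound.

Suppose all returns lie in $[0,D]$, and let $m=\max_tR_t$. The rule always collects at least $0$, and it collects at least $z$ when $z\le m$. Its average is therefore at least $\max\{m-D/e,0\}$.

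For the converse, put $q=1-1/n$ and consider the following exit chain. Let $R_1=q^{n-1}D$. Given the past, let $R_{t+1}=R_t/q$ with probability $q$, and $R_{t+1}=0$ otherwise. This process is a martingale in $[0,D]$, so Lemma 2 gives $Q^*(x_0,a_0)=q^{n-1}D$. Conditioning on the last time at which it is positive gives
$$
\mathbb E\max_tR_t=\Big(\sum_{t=1}^{n-1}q^{t-1}(1-q)q^{n-t}+q^{n-1}\Big)D=(q^n+q^{n-1})D.
$$
A valid $f$ must therefore satisfy $f\le\max_tR_t-q^nD$ on some trajectory of this chain.

Make all transitions deterministic, in such a way that this trajectory occurs surely. The tables do not change, because $V^\pi=0$ everywhere. The resulting instance has the required gap. ∎
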